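# Optimal Sampling Points for Optimization with Laplace Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace importance sampling optimization (LISO) replaces the best point of a random search by an average of all points, weighted by $e^{-\alpha f}$. After $n$ evaluations in dimension $d$, its error is $O(n^{-2/(d+2)})$. We ask how accurate such an average can be when the points, their importance corrections and $\alpha$ are chosen freely in advance.

We prove that the minimax error is asymptotic to a constant times $n^{-2/d}\log n$, and we characterize the constant in every dimension. A grid attains this rate, and no deterministic or random design removes the logarithm. In dimensions 8 and 24, the best constant is attained by the $E_8$ and Leech lattices, and every asymptotically optimal deterministic design converges locally to them. Combining two values of $\alpha$ gives the exponent $3/d$, which is optimal for methods using $n$ fixed points.

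## 1 Introduction

The problem studied here is to locate the minimizer $x^*$ of a possibly nonconvex function $f:\mathbb R^d\to\mathbb R$ from $n$ parallel evaluations. Grid search and random search return the best evaluated point, with an error of order $n^{-1/d}$. Dragomir, Portier and Priser [DPP26] return instead the *Laplace average*
$$
x_{\nu,\alpha}=\frac{\sum_i a_i e^{-\alpha f(X^i)}X^i}{\sum_i a_i e^{-\alpha f(X^i)}},\qquad \nu=\sum_{i=1}^n a_i\delta_{X^i}. \tag{1}
$$
Their method, LISO, draws the $X^i$ independently from a density $q_0$ and sets $a_i=1/q_0(X^i)$. Its error is $O(n^{-2/(d+2)})$.

They compare this rate with both grid search and random search, but they average only random points. Formula (1) makes sense for any points and any positive weights.

**Question.** *Where should the points of a Laplace average be placed, and how accurate is it then?*

**Contributions.** We answer this question up to a factor $1+o(1)$.

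- The best possible error is asymptotic to $c\,\Gamma_d^{-1}n^{-2/d}\log n$ (Theorem 1). The factor $c$ is explicit. The geometric constant $\Gamma_d$ lies between Hermite's constant and the linear programming bound for sphere packing.
- The cubic grid loses exactly the factor $\Gamma_d$, which is of order $d$. The lattices $\mathbb Z$, $E_8$ and Leech are optimal among all designs. For $d=8,24$, optimality forces this local structure, with equal weights (Theorem 4).
- The combination $2x_{\nu,\alpha}-x_{\nu,\alpha/2}$ has error $O(n^{-3/d}\log^{3/2}n)$, with no further evaluation (Corollary 1).

**Key idea: the temperature is limited by a spectral gap.** The Laplace bias is proportional to the temperature $1/\alpha$, so one wants $\alpha$ large. For quadratic $f$, the error of (1) is proportional to the logarithmic gradient of $\nu$ smoothed by a Gaussian. A small error therefore makes the smoothed design almost flat. By undoing the smoothing, we show that the design must locally integrate exactly all functions whose spectrum lies in a certain ball. The radius of this ball grows with $\alpha$, and it is limited by the number of points.

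**Related work.** The rate $n^{-2/(d+2)}$ is also obtained by averaging the best samples of a random search [MLCT21]. We know of no earlier lower bound for (1) over arbitrary designs. The exponent $3/d$ is classically reached by local polynomial interpolation, and its optimality follows from a standard fooling argument [Nov88]. Corollary 1 shows that two Laplace averages suffice to reach it.

Our upper bound uses the familiar accuracy of lattice sums on Gaussians [TW14, MR07]. The role of dense dual lattices in sampling goes back to [PM62], and Gaussian sums are optimized over planar lattices in [BFS21].

Linear programming bounds for cubature originate in [DGS77]. Cohen, Cohn and Viazovska [CCV26] recently showed that $E_8$ and the Leech lattice have the largest spectral gap among point processes of a given intensity, and proved a uniqueness theorem. Lemma 1(ii) and the rigidity argument in Appendix E are weighted versions of these ideas and of [CE03, Section 8]. Our contribution is the reduction of the nonlinear estimator (1), with unrestricted points and weights, to that extremal problem. The reduction uses Tweedie's formula [Efr11] and the device of viewing a configuration from a random center, as in [SS15].

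## 2 Algorithms

Suppose that $x^*$ lies in a known bounded open set $\Omega$ with negligible boundary, and that the Hessian at $x^*$ is at most $LI_d$. Put
$$h=(|\Omega|/n)^{1/d},$$
and let $\Omega_n$ be the $\sqrt h$-neighborhood of $\Omega$. Throughout, $n$ is large.

> **Algorithm 1 (Lattice LISO).**
>
> **Input:** $n$, $\Omega$, $L$, a parameter $\beta>0$ (by default $1$), and a lattice $\Lambda$ of covolume $1$. Let $\gamma$ be the squared length of a shortest nonzero vector of the dual lattice $\Lambda^*$.
>
> 1. Set $h'=(|\Omega_n|/n)^{1/d}$ and $R=\sqrt\gamma/h'$.
> 2. Choose a translate of $h'\Lambda$ with at most $n$ points in $\Omega_n$, and evaluate $f$ at these points.
> 3. Set all $a_i=1$ and
> $$\alpha_n=R^2\Big(2+\sqrt{\beta L\log(1/h)/(2\pi^2)}\Big)^{-2}. \tag{2}$$
>
> **Output:** $x_{\nu,\alpha_n}$.

Step 2 is possible because a uniformly random translate has $n$ points in $\Omega_n$ on average.

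> **Algorithm 2 (Two temperatures).** Run Algorithm 1 with $\beta=2$, and output the Richardson extrapolation $2x_{\nu,\alpha_n}-x_{\nu,\alpha_n/2}$.

**Complexity.** The points do not depend on $f$. Once they are listed, both algorithms need at most $n$ parallel evaluations and $O(dn)$ further operations.

## 3 Theoretical analysis

### 3.1 Statement of the main result

Fix $0<\kappa<L$ and $M>0$, and write $Q_c(x)=c|x|^2/2$.

**Assumption 1.** We have $f=f(x^*)+F(\cdot-x^*)$ with $x^*\in\Omega$ and $F\in\mathcal F$. Here $\mathcal F$ is the set of Borel functions $F\ge Q_\kappa$ for which there are a symmetric matrix $H\preceq LI_d$ and a cubic form $T$ with
$$|T(x)|\le M|x|^3,\qquad \big|F(x)-\tfrac12x^\top Hx-T(x)\big|\le M|x|^4\qquad(|x|\le1).$$

Necessarily $H\succeq\kappa I_d$. For suitable constants, the assumption covers every $C^4$ function with a unique nondegenerate minimizer in $\Omega$ and at least quadratic growth at infinity. Define the Laplace bias coefficient and its largest size by
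$$b_F=-\mathbb E[Z\,T(Z)],\quad Z\sim\mathcal N(0,H^{-1}),\qquad b^*=\sup_{F\in\mathcal F}|b_F|\in(0,\infty).$$

A *scheme of size $n$* is a pair $S=(\nu,\alpha)$, where $\nu$ is a nonzero positive measure supported on at most $n$ points of $\mathbb R^d$ and $\alpha\ge1$. It may be random, but it does not depend on $f$. LISO is an example.

Let $e_F(\theta)=x_{\nu,\alpha}-\theta$ be the error when $f=F(\cdot-\theta)$. Fix a probability density $p$ on $\Omega$ with $\inf_\Omega p>0$, and define the risk
$$\mathcal R(S,F)=\Big(\mathbb E\int_\Omega|e_F(\theta)|^2p(\theta)\,d\theta\Big)^{1/2}.$$

**Theorem 1.** *Let $d\ge1$, and let $\Gamma_d$ be the constant defined in (3) below. As $n\to\infty$,*
$$
\inf_{S\text{ of size }n}\ \sup_{F\in\mathcal F}\ \mathcal R(S,F)=(b^*+o(1))\,\tau_n,
$$
*where*
$$
\tau_n=\frac{L\,h^2\log(1/h)}{2\pi^2\,\Gamma_d}\sim\frac{L\,|\Omega|^{2/d}}{2\pi^2d\,\Gamma_d}\cdot\frac{\log n}{n^{2/d}}.
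$$
*Moreover $\Gamma_1=1$, $\Gamma_8=2$ and $\Gamma_{24}=4$. In these dimensions, Algorithm 1 attains this asymptotic risk with $\mathbb Z$, $E_8$ and the Leech lattice respectively.*

The leading term does not depend on the prior $p$. The upper bound is uniform in $x^*$, so the theorem also holds for the worst case over $x^*\in\Omega$.

### 3.2 Exact rules and sphere packing

We use the Fourier transform $\hat\varphi(\omega)=\int\varphi(x)e^{-2\pi i\omega\cdot x}dx$, and $B_R$ is the open ball of radius $R$ about $0$. Let $\mathcal S_R$ be the set of Schwartz functions whose Fourier transform has compact support in $B_R$.

An *exact rule of bandwidth $R$* is a positive Radon measure $\nu$ that integrates every $\varphi\in\mathcal S_R$, with $\nu(\varphi)=\int\varphi\,dx$. The set $\mathcal E_R$ of such rules is invariant under translations. If $\nu\in\mathcal E_R$, then the image of $r^{-d}\nu$ under $x\mapsto x/r$ belongs to $\mathcal E_{rR}$.

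Points of the support are called *nodes*, and $N_\nu(A)$ is the number of nodes in $A$. Define
$$
\rho_d=\sup_{r>0}\ r^{-d}\min_{\nu\in\mathcal E_1}N_\nu\big((0,r)^d\big),\qquad \Gamma_d=\rho_d^{-2/d}. \tag{3}
$$
Thus $\rho_d$ is the node density needed for bandwidth $1$. Hermite's constant $\gamma_d$ is the largest squared minimal length of a lattice of covolume $1$.

**Lemma 1.**

(i) *For every bounded Borel set $A$ and every $R>0$, some $\nu\in\mathcal E_R$ has $N_\nu(A)\le\rho_dR^d|A|$.*

(ii) *Let $g\ge0$ be an even Schwartz function with $g(0)>0$ and $\hat g\le0$ outside $B_1$. Then*
$$\gamma_d\le\Gamma_d\le\big(\hat g(0)/g(0)\big)^{2/d}.$$

Take $\hat g=\chi*\chi$, where $\chi$ is smooth, even, and increases to the indicator of $B_{1/2}$. This gives $\Gamma_d\le4|B_1|^{-2/d}$, and hence $\Gamma_1=1$. The Minkowski–Hlawka bound $\gamma_d\ge|B_1|^{-2/d}$ [CS99] then shows that $\Gamma_d$ is of order $d$.

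In dimensions 8 and 24 we use the following published result.

**Fact** ([Via17, Theorem 3]; [CKMRV17, Section 4 and Lemmas A.2–A.3]). *For $(d,K)=(8,\sqrt2)$ and $(24,2)$, there is a radial Schwartz function $g\ge0$ with $g(0)=\hat g(0)=1$ and $\hat g\le0$ outside $B_K$. It vanishes only at points with $|x|^2\in2\mathbb Z$.*

The $E_8$ and Leech lattices are self-dual with minimal length $K$. Applying Lemma 1(ii) to $g(\cdot/K)$ gives $\Gamma_d=\gamma_d=K^2$.

A recent computer-assisted preprint [Ope26] announces a sharp Schwartz function for the planar packing bound. If it is correct, Lemma 1 gives $\Gamma_2=2/\sqrt3$, and the hexagonal lattice is optimal in Theorem 1. None of our results relies on it.

### 3.3 Analysis of lattice LISO

Put $R=\sqrt{\Gamma_d}/h'$. By Lemma 1(i), some $\bar\nu\in\mathcal E_R$ has at most $n$ nodes in $\Omega_n$. Let $\nu$ be its restriction to $\Omega_n$, and define $\alpha_n$ by (2). Since $h'\sim h$, we have $1/\alpha_n\sim\beta\tau_n$.

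**Theorem 2.** *There is a constant $C$ such that, for $n$ large and all $\alpha\in[\alpha_n/2,\alpha_n]$, the scheme $(\nu,\alpha)$ satisfies*
$$\sup_{F\in\mathcal F}\ \sup_{\theta\in\Omega}\ \Big|e_F(\theta)-\frac{b_F}{\alpha}\Big|\le C\big(\alpha^{-3/2}+\alpha^{-1/2}h^\beta\big).$$
*The same bound holds for Algorithm 1, for which $1/\alpha_n\sim\beta\tau_n\Gamma_d/\gamma$.*

With $\beta=1$ and $\alpha=\alpha_n$, we get $e_F=\tau_nb_F+o(\tau_n)$ uniformly. This is the upper bound of Theorem 1.

**Corollary 1.** *For any lattice, Algorithm 2 has error $O(n^{-3/d}\log^{3/2}n)$, uniformly under Assumption 1. Any estimator based on the values of $f$ at $n$ fixed points has error at least $cn^{-3/d}$ for some $f$ satisfying Assumption 1, where $c>0$ depends only on $\Omega,\kappa,L,M$.*

### 3.4 Analysis of arbitrary schemes

Weights tailored to one profile $F$ can cancel its bias. We show that they cannot also cancel the bias of its reflection $\check F(x)=F(-x)$. We use three test profiles in $\mathcal F$:
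$$Q_L,\qquad Q_\kappa,\qquad F_0(x)=Q_\kappa(x)+M\max(x_1,0)^5.$$

**Theorem 3.** *Let $S_n$ be schemes of size $n$ whose risk is $O(\tau_n)$ on the three test profiles. Then for every $F\in\mathcal F$,*
$$\max\{\mathcal R(S_n,F),\ \mathcal R(S_n,\check F)\}\ge(|b_F|-o(1))\,\tau_n.$$

Applying this to nearly minimax schemes and taking the supremum over $F$ completes the proof of Theorem 1. It also shows that the scheme of Theorem 2 is optimal to first order on all pairs $\{F,\check F\}$ at once.

**Proof ideas.** We look at a deterministic scheme at scale $h$, from a uniformly random point $\Theta\in\Omega$. Let $G_t$ be the density of $\mathcal N(0,tI_d)$, and set
$$
t=\frac1{\alpha_nLh^2},\qquad \xi_n=c\sum_ia_i\,\delta_{(X^i-\Theta)/h}, \tag{4}
$$
where the random constant $c$ is chosen so that $\xi_n(G_t)=1$. We give Radon measures the vague topology, and fix a metric for it.

**Proposition 1.** *Let $\beta,\beta'>0$. Consider deterministic schemes $S_n=(\nu_n,\alpha_n)$ of size $n$ with*
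$$1/\alpha_n\le(\beta+o(1))\tau_n,\qquad \mathcal R(S_n,Q_L)\le h^{1+\beta'-o(1)}.$$
*The laws of the $\xi_n$ are relatively compact. Every limit $\xi$ is stationary, satisfies $\mathbb EN_\xi(V)\le|V|$ for open $V$, and belongs almost surely to $\mathcal E_K$ with $K^2=\Gamma_d\beta'/\beta$. Consequently $\beta'\le\beta$.*

So $\tau_n$ is a critical temperature. At temperature asymptotic to $\beta\tau_n$ with $\beta<1$, every design has risk at least $n^{-(1+\beta)/d-o(1)}$ on $Q_L$, and Theorem 2 attains this exponent. At higher temperatures, the next result shows that the Laplace bias must be paid.

**Proposition 2.** *Consider deterministic schemes with $\mathcal R(S_n,Q_\kappa)=o(\alpha_n^{-1/2})$ and $\mathcal R(S_n,F_0)\to0$. Then $\alpha_n\to\infty$, and for every $F\in\mathcal F$,*
$$\alpha_n(e_F-e_{\check F})\to2b_F\quad\text{in measure on }\Omega.$$

The same argument gives the exact constant for a cubic grid of mesh $(1+o(1))h$, with any weights. In that case $\xi$ is carried by a translate of $\mathbb Z^d$, which forces $K\le1$ by Lemma 2(d) below. Theorem 3 then holds with $\Gamma_d\tau_n$ in place of $\tau_n$, matching Theorem 2 for $\gamma=1$.

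Our last result describes the optimal designs.

**Theorem 4.** *Let $d=8$ or $24$. Let $S_n$ be deterministic schemes of size $n$ with $\sup_F\mathcal R(S_n,F)\le(b^*+o(1))\tau_n$. Then $\alpha_n\tau_n\to1$. Moreover, the distance from $\xi_n$ to the set*
$$\Big\{\sum_{x\in\Lambda}\delta_x\ :\ \Lambda\text{ is an isometric copy of }E_8\ (d=8)\text{ or of the Leech lattice }(d=24)\Big\}$$
*tends to $0$ in probability.*

## 4 Numerical values

The table covers the four dimensions tested in [DPP26], and $d=24$. It reports theoretical values, not simulations. The upper bounds on $\Gamma_d$ for $d=2,4,12$ follow from Lemma 1(ii) and the functions in [CE03, Section 7 and Table 3].

| $d$ | 2 | 4 | 8 | 12 | 24 |
|---|---|---|---|---|---|
| Exponent of LISO | 1/2 | 1/3 | 1/5 | 1/7 | 1/13 |
| Exponent of Algorithm 1 | 1 | 1/2 | 1/4 | 1/6 | 1/12 |
| Exponent of Algorithm 2 | 3/2 | 3/4 | 3/8 | 1/4 | 1/8 |
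| Lattice | $A_2$ | $D_4$ | $E_8$ | $K_{12}$ | Leech |
| Its gain $\gamma$ over the cubic grid | 1.1547 | 1.414 | 2 | 2.309 | 4 |
| Upper bound on $\Gamma_d$ | 1.155 | 1.45 | 2 | 2.53 | 4 |

## 5 Discussion

Independent sampling costs a Laplace average a power of $n$. With well-placed points, the accuracy of grid search is squared, up to an unavoidable logarithm. The best constant is set by the largest spectral gap that a weighted point set can have.

The results have three limitations. They are asymptotic in $n^{1/d}$, so the case $d=24$ is of theoretical interest only. The algorithms need a curvature bound $L$, and Proposition 1 shows that underestimating it damages the exponent. Finally, the lower bounds concern points chosen in advance, and do not apply to adaptive LISO.

## A Proof of Lemma 1

### A.1 Properties of exact rules

**Lemma 2.** *Let $k>0$.*

(a) *The masses $\nu(y+[0,1]^d)$ are bounded uniformly in $y\in\mathbb R^d$ and $\nu\in\mathcal E_k$.*

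(b) *Suppose that positive Radon measures $\nu_j$ satisfy $\nu_j(\varphi)\to\int\varphi$ for all $\varphi\in\mathcal S_k$. Then $(\nu_j)$ is relatively compact and its limit points lie in $\mathcal E_k$. In particular, $\mathcal E_k$ is compact.*

(c) *For $K\ge2$, $\nu\in\mathcal E_K$ and any Schwartz function $\varphi$,*
$$\Big|\nu(\varphi)-\int\varphi\Big|\le C_d\sum_{|j|\le2d}\int_{|\omega|\ge K-1}|\partial^j\hat\varphi(\omega)|\,d\omega.$$

(d) *A translate of a lattice $\Lambda$ carries a rule in $\mathcal E_k$ if and only if $\Lambda^*\cap B_k=\{0\}$. In that case, one may take all weights equal to the covolume.*

*Proof.* Fix $\varphi_k\in\mathcal S_k$ with $\varphi_k\ge\mathbf 1_{[0,1]^d}$. For instance, take a multiple of $|\psi(\varepsilon\,\cdot)|^2$, with $\psi\in\mathcal S_1$, $\psi(0)\ne0$ and $\varepsilon$ small. Testing against translates of $\varphi_k$ gives (a) and the relative compactness in (b).

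For $\varphi\in\mathcal S_k$ and $m\in\mathbb Z^d$, let $c_m$ be the supremum of $(1+|x|)|\varphi(x)|$ on $m+[0,1]^d$. These numbers decay rapidly, so $\Phi=\sum_mc_m\varphi_k(\cdot-m)$ belongs to $\mathcal S_k$. It dominates $(1+|x|)|\varphi|$, and $\nu_j(\Phi)$ is bounded. Hence $\nu_j(\varphi)$ passes to vague limits, which proves (b).

For (c), take a smooth cutoff equal to $1$ on $B_{K-1}$ and compactly supported in $B_K$, with derivatives bounded independently of $K$. Applying it to $\hat\varphi$ splits $\varphi=\varphi_1+\varphi_2$, with $\varphi_1\in\mathcal S_K$ and $\int\varphi_2=0$. By Fourier inversion, $(1+|x|^2)^d|\varphi_2(x)|$ is at most a constant times the sum in (c). Integrate against $\nu$, using (a) with $k=1$.

In (d), sufficiency is Poisson summation. Conversely, suppose that $0\ne\omega\in\Lambda^*\cap B_k$, and translate the rule so that it is carried by $\Lambda$. Choose $\varphi$ with $\hat\varphi(0)=1$ and $\hat\varphi$ supported very near $0$. Then $\varphi$ and $e^{2\pi i\omega\cdot x}\varphi$ belong to $\mathcal S_k$ and agree on $\Lambda$. Their integrals are $1$ and $0$, a contradiction. ∎

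**Lemma 3.** *Let $g\ge0$ be an even Schwartz function with $\hat g\le0$ outside $B_K$. Let $0\le\chi\in C_c^\infty((0,1)^d)$ and $\lambda_r=1-r^{-1/2}$. As $r\to\infty$, uniformly in $\nu\in\mathcal E_K$,*
$$\int\chi(x/r)\,\nu(dx)=r^d(\|\chi\|_1+o(1)), \tag{5}$$
$$\iint\chi(x/r)\chi(y/r)\,g(\lambda_r(x-y))\,\nu(dx)\nu(dy)\le r^d\big(\hat g(0)\|\chi\|_2^2+o(1)\big). \tag{6}$$

*Proof.* Let $\nu_r\in\mathcal E_{Kr}$ be the image of $r^{-d}\nu$ under $x\mapsto x/r$, and let $\mu=\chi\nu_r$. Apply Lemma 2(c) to $\chi(x)e^{-2\pi i\omega\cdot x}$. For every $m$, it gives
$$\hat\mu(\omega)=\hat\chi(\omega)+O(r^{-m})\qquad\text{uniformly for }|\omega|\le\lambda_rKr=Kr-K\sqrt r.$$
The case $\omega=0$ is (5). The left side of (6) equals
$$r^d\lambda_r^{-d}\int\hat g\big(\omega/(\lambda_rr)\big)\,|\hat\mu(\omega)|^2d\omega.$$
The integrand is nonpositive for $|\omega|\ge\lambda_rKr$. The remaining integral tends to $\hat g(0)\|\chi\|_2^2$, by dominated convergence and Plancherel's theorem. ∎

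### A.2 End of the proof

(ii) Take a lattice whose dual has minimal length $1$ and attains Hermite's constant. It has density $\gamma_d^{-d/2}$, and it carries a rule in $\mathcal E_1$ by Lemma 2(d). Averaging over its translates gives $\rho_d\le\gamma_d^{-d/2}$.

Next take $\nu\in\mathcal E_1$ with $N\le\rho_dr^d$ nodes in $(0,r)^d$. By the Cauchy–Schwarz inequality and (5), the terms $x=y$ in (6) contribute at least
$$g(0)\,r^{2d}(\|\chi\|_1^2+o(1))/N. \tag{7}$$
The other terms are nonnegative. Hence $g(0)\|\chi\|_1^2\le\rho_d\,\hat g(0)\|\chi\|_2^2$. Now let $\chi$ increase to the indicator of the cube.

(i) By scaling, assume $R=1$. Let $A\subset(-D,D)^d$, and take $\nu$ as in the previous paragraph. For $y$ uniform in $(D,r-D)^d$,
$$\mathbb EN_\nu(A+y)\le\rho_d|A|\,r^d/(r-2D)^d.$$
For large $r$, the right side is less than $\lfloor\rho_d|A|\rfloor+1$. Some translate of $\nu$ therefore has the required count. ∎

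## B Proof of Theorem 2 and Corollary 1

We first show that, uniformly in $F\in\mathcal F$, $0<s\le1$ and $z\in\mathbb R^d$,
$$
\Big|e^{-F(sz)/s^2}-(1-sT(z))\,e^{-z^\top Hz/2}\Big|\le Cs^2(1+|z|)^6e^{-Q_\kappa(z)}. \tag{8}
$$
Both $F(sz)/s^2$ and $z^\top Hz/2$ are at least $Q_\kappa(z)$. If $s|z|\le1$, their difference is $sT(z)+O(s^2|z|^4)$ and has size at most $2Ms|z|^3$. Taylor's formula for the exponential then gives (8). If $s|z|>1$, the left side is at most $(2+Ms|z|^3)e^{-Q_\kappa(z)}$, and $2+Ms|z|^3\le2s^2|z|^2+Ms^2|z|^4$.

**Proof of Theorem 2.** Put $s=\alpha^{-1/2}=h^{1+o(1)}$ and $K=Rs$. Let $\bar\mu$ and $\mu$ be the images of $s^{-d}\bar\nu$ and $s^{-d}\nu$ under $x\mapsto(x-\theta)/s$. Then $\bar\mu\in\mathcal E_K$. By (2), $K\ge2$ and $e^{-2\pi^2(K-2)^2/L}\le h^\beta$.

Let $P$ be a polynomial of degree at most $4$ with bounded coefficients. The Fourier transform of $P(z)e^{-z^\top Hz/2}$ and its derivatives up to order $2d$ are bounded by $C(1+|\omega|)^{2d+4}e^{-2\pi^2|\omega|^2/L}$. For $|\omega|\ge K-1$ we have $|\omega|^2\ge(K-2)^2+2|\omega|-1$. By Lemma 2(c), $\bar\mu$ therefore integrates this function with error $O(h^\beta)$.

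On the support of $\bar\mu-\mu$ we have $|z|\ge\sqrt h/s\ge s^{-1/3}$. There, $e^{-F(sz)/s^2}\le s^2|z|^6e^{-Q_\kappa(z)}$.

Combine these estimates with (8) and Lemma 2(a). With $Z_H=\int e^{-z^\top Hz/2}dz$, we obtain
$$
\int e^{-F(sz)/s^2}d\mu=Z_H+O(s^2+h^\beta),\qquad
\int z\,e^{-F(sz)/s^2}d\mu=sZ_Hb_F+O(s^2+h^\beta).
$$
The error $e_F(\theta)$ is $s$ times the second integral divided by the first, and $Z_H$ is bounded below. This proves the bound.

For Algorithm 1, take for $\bar\nu$ the lattice rule of Lemma 2(d). Its common weight cancels in (1). ∎

**Proof of Corollary 1.** For $\beta=2$, the remainder in Theorem 2 is $O(\tau_n^{3/2})$. The bias terms cancel in $2x_{\nu,\alpha_n}-x_{\nu,\alpha_n/2}$, which gives the upper bound.

Given $n$ points, $\Omega$ contains a ball $\theta_0+B_{2r}$ free of them, with $r=c'n^{-1/d}\le1$. Choose $\theta_1$ with $|\theta_1-\theta_0|=\varepsilon r^3$, where $\varepsilon\le1$. Let $f_0=Q_L(\cdot-\theta_0)$. Let $f_1$ equal $Q_L(\cdot-\theta_1)$ on $\theta_1+B_r$, and $f_0$ elsewhere. When $u=|x-\theta_1|\ge r$,
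$$|f_1(x)-Q_L(x-\theta_1)|\le2L\varepsilon r^3u\le2L\varepsilon\min(u^2,u^4).$$
If $2L\varepsilon\le\min(M,(L-\kappa)/2)$, both functions satisfy Assumption 1. They agree at all $n$ points, so the error is at least $\varepsilon r^3/2$ for one of them. ∎

## C Proof of Proposition 1

Rescale space by $1/h$. The domain $D=\Omega/h$ has volume $n$, and the nodes become $Y^i=X^i/h$. Put
$$u(y)=\sum_ia_iG_t(Y^i-y),\qquad e(y)=e_{Q_L}(hy)/h,\qquad \xi^y=\frac1{u(y)}\sum_ia_i\delta_{Y^i-y}.$$
Then $\xi_n=\xi^Y$ with $Y$ uniform in $D$. Differentiation gives Tweedie's formula $e=t\nabla\log u$. Since $p$ is bounded below, the hypotheses imply
$$
2\pi^2t\le\frac{\beta+o(1)}{\Gamma_d}\log\frac1h,\qquad \frac1n\int_D|e|^2\le h^{2\beta'-o(1)}. \tag{9}
$$

**Step 1: $t$ is bounded below.** Give $Y^i$ a probability proportional to $a_iG_t(Y^i-y)$. The mean is $y+e(y)$, and its Jacobian in $y$ is the covariance matrix divided by $t$. The mean of $|Y^i-y|^2$ is therefore $|e|^2+t(d+\operatorname{div}e)$, so
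$$\min_i|Y^i-y|^2\le|e(y)|^2+t\,(d+\operatorname{div}e(y)).$$
Fix a probability density $\chi\in C_c^\infty(\Omega)$, and integrate against the density $h^d\chi(hy)$. By (9) and integration by parts, the right side gives $o(1)+t(d+o(1))$. The points within distance $r$ of a node have probability at most $Cr^d$, so the left side gives at least a positive constant. Hence $\liminf t>0$.

**Step 2: $u$ is flat on most large balls.** Fix $0<k<K$, so that $\sigma:=\beta k^2/\Gamma_d<\beta'$. Choose $\eta\in(0,1)$ with $\eta(d/2+2)<\beta'-\sigma$, and set
$$W=h^{-\eta},\qquad\delta=W^{d/2+2}h^{\beta'},\qquad U_y(x)=\frac{u(y+x)}{u(y)}=(\xi^y*G_t)(x).$$
The set $D'=\{y:y+\overline B_{2W}\subset D\}$ has volume $(1-o(1))n$, because $hW\to0$. Integrating $\nabla\log u=e/t$ along segments gives
$$
\frac1n\int_{D'}|\log U_y(x)|^2dy\le|x|^2h^{2\beta'-o(1)}\qquad(|x|\le2W). \tag{10}
$$
Integrate in $x$ and apply Markov's inequality. The set
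$$D''=\{y\in D':\|\log U_y\|_{L^2(B_{2W})}\le\delta\}$$
then also has volume $(1-o(1))n$.

Fix $y\in D''$ and write $U=U_y$. All estimates in Steps 2–4 are uniform in $y$. For each $x_0$, the function $\log U(x)+|x-x_0|^2/(2t)$ is convex, being the logarithm of a sum of exponentials of affine functions. Averaging it over $x_0+B_1$ gives
$$\log U(x_0)\le C\delta+1/(2t)\le C\qquad(|x_0|\le W).$$
Thus $U\le C$ and $|U-1|\le C|\log U|$ on $\overline B_W$. In particular, $\|U-1\|_{L^2(B_W)}\le C\delta$.

**Step 3: distant nodes are negligible, whatever their weights.** Let $\xi'$ be the restriction of $\xi^y$ to $B_W$, and let $U'=\xi'*G_t\le U$. Projection onto $\overline B_W$ does not increase the distance to any node of $\xi'$. Hence $U'\le C$ on all of $\mathbb R^d$.

Now take $|z|\ge W$ and $|x|\le W/4$. Let $x'$ lie in the unit ball centered at $3Wz/(4|z|)$. For $W\ge4$, we have $x'\in B_W$ and
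$$|z-x|^2-|z-x'|^2\ge(|z|-W/4)^2-(|z|-W/2)^2\ge W^2/4.$$
Therefore
$$G_t(z-x)\le Ce^{-W^2/(8t)}\int_{B_W}G_t(z-x')\,dx'.$$
Integrating over $|z|\ge W$ against $\xi^y$ gives $U-U'\le CW^de^{-W^2/(8t)}$ on $B_{W/4}$. By (9), this is smaller than every power of $h$. So $\|U'-1\|_{L^2(B_{W/4})}\le C\delta$.

**Step 4: deconvolution.** Let $\varphi\in\mathcal S_k$, and define $\psi$ by $\hat\psi(\omega)=\hat\varphi(\omega)e^{2\pi^2t|\omega|^2}$. Then $\varphi=\psi*G_t$ and $\int\psi=\int\varphi$. For each fixed integer $m\ge d$, integration by parts and (9) give
$$|\psi(x)|\le C_{\varphi,m}(1+t)^{2m}e^{2\pi^2tk^2}(1+|x|)^{-2m}\le h^{-\sigma-o(1)}(1+|x|)^{-2m}.$$
Use the Cauchy–Schwarz inequality on $B_{W/4}$, and the bound $U'\le C$ outside it. This yields
$$\Big|\xi'(\varphi)-\int\varphi\Big|=\Big|\int\psi\,(U'-1)\Big|\le h^{-\sigma-o(1)}\big(\delta+W^{d-2m}\big).$$
For $m$ large, the right side tends to $0$ by the choice of $\eta$.

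**Step 5: passage to the limit.** Take any sequence $y_n\in D''$. By Step 4, Lemma 2(b) applies to the restrictions of $\xi^{y_n}$ to $B_W$. Since $W\to\infty$, the sequence $\xi^{y_n}$ is itself relatively compact, with limit points in $\mathcal E_k$.

Hence the distance from $\xi_n$ to the compact set $\mathcal E_k$ tends to $0$ in probability. The laws are therefore relatively compact, and every limit $\xi$ lies almost surely in $\bigcap_{k<K}\mathcal E_k=\mathcal E_K$.

For fixed $x$, the total variation distance between the laws of $Y$ and $Y+x$ tends to $0$. The measure $\xi^{Y+x}$ is the translate of $\xi^Y$ by $-x$, divided by $U_Y(x)$. By (10), $U_Y(x)\to1$ in probability. So $\xi$ is stationary.

For open $V$,
$$\mathbb EN_{\xi_n}(V)\le\sum_i\mathbb P(Y^i-Y\in V)\le|V|.$$
The map $\nu\mapsto N_\nu(V)$ is lower semicontinuous, so $\mathbb EN_\xi(V)\le|V|$.

In particular, for every $r$, some rule in $\mathcal E_K$ has at most $r^d$ nodes in $(0,r)^d$. Rescaling and (3) give $\rho_d\le K^{-d}$. This means $K^2\le\Gamma_d$, that is, $\beta'\le\beta$. ∎

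## D Proof of Theorem 3

### D.1 Proof of Proposition 2

Put $s=\alpha_n^{-1/2}\le1$ and
$$v(\theta)=\log\sum_ia_ie^{-\alpha_nQ_\kappa(X^i-\theta)}.$$
Under $\mathbb P_\theta$, let $Z$ equal $(X^i-\theta)/s$ with probability proportional to the $i$-th summand. Then
$$\nabla v=\kappa s^{-2}e_{Q_\kappa},\qquad \log\mathbb E_\theta e^{\kappa y\cdot Z}=Q_\kappa(y)+v(\theta+sy)-v(\theta).$$
Let $A\subset\Omega$ be a compact set of positive measure, and let $\varepsilon$ be its distance to $\partial\Omega$. For $|y|<\varepsilon$,
$$\|v(\cdot+sy)-v\|_{L^2(A)}\le s|y|\,\|\nabla v\|_{L^2(\Omega)}\le C\,\mathcal R(S_n,Q_\kappa)/s\to0.$$

From any subsequence, extract a further one along which $s\to s_0\in[0,1]$ and, for almost every $\theta\in A$,

- $v(\theta+sy)-v(\theta)\to0$ for all rational $y\in B_\varepsilon$;
- $e_{F_0}(\theta)\to0$.

Fix such a $\theta$. By convexity, the moment generating function of $Z$ converges near $0$ to that of $\mathcal N(0,I_d/\kappa)$. So $Z$ converges in law to this Gaussian, and each of its moments stays bounded.

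For any profile $F$,
$$e_F(\theta)=s\,\frac{\mathbb E_\theta[Z\,w_F(Z)]}{\mathbb E_\theta[w_F(Z)]},\qquad w_F(z)=e^{Q_\kappa(z)-F(sz)/s^2}.$$
In particular, $w_{F_0}(z)=\exp(-Ms^3\max(z_1,0)^5)$. If $s_0>0$, the first coordinate of $e_{F_0}(\theta)$ has a strictly negative limit, which is a contradiction. Hence $s_0=0$.

Let $w(z)=e^{Q_\kappa(z)-z^\top Hz/2}\le1$. By (8),
$$w_F=(1-sT)\,w+O\big(s^2(1+|z|)^6\big),$$
and the same holds for $\check F$ with $-T$ in place of $T$. Denote by a tilde the law $\mathbb P_\theta$ reweighted by $w$. Then
$$e_F(\theta)=s\,\tilde{\mathbb E}Z-s^2\,\widetilde{\operatorname{Cov}}(Z,T(Z))+O(s^3),$$
and for $\check F$ the covariance term has the opposite sign.

The reweighted law converges to $\mathcal N(0,H^{-1})$ with all its moments. Thus $s^{-2}(e_F-e_{\check F})(\theta)\to2b_F$. Since $A$ and the initial subsequence were arbitrary, both claims follow. ∎

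### D.2 End of the proof

Propositions 1 and 2 also hold along subsequences, with the same proofs.

Suppose first that the schemes are deterministic. Since $\tau_n=h^{2-o(1)}$, Proposition 1 with $\beta'=1$ gives
$$\liminf\ (\alpha_n\tau_n)^{-1}\ge1. \tag{11}$$
In particular $\tau_n=o(\alpha_n^{-1/2})$, so Proposition 2 applies. By Fatou's lemma,
$$
\frac{\mathcal R(S_n,F)^2+\mathcal R(S_n,\check F)^2}2\ \ge\ \frac14\int_\Omega|e_F-e_{\check F}|^2p\ \ge\ \frac{|b_F|^2-o(1)}{\alpha_n^2}. \tag{12}
$$
Together, (11) and (12) prove the deterministic case.

For random schemes, suppose that the left side of (12) is at most $c\tau_n^2$ along a subsequence, with $c<|b_F|^2$. Add to it $\varepsilon$ times the sum of the three squared test risks. For a small fixed $\varepsilon>0$, the total is at most $c'\tau_n^2$ with $c'<|b_F|^2$.

This total is an expectation over the scheme, so for each $n$ some realization satisfies the same bound. These realizations are deterministic schemes with test risks $O(\tau_n)$, and they contradict (11) and (12). ∎

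## E Proof of Theorem 4

By (12), $\limsup(\alpha_n\tau_n)^{-1}\le b^*/|b_F|$ whenever $b_F\ne0$. With (11), this gives $\alpha_n\tau_n\to1$.

Apply Proposition 1 with $\beta=\beta'=1$. Any limit $\xi$ is stationary, belongs to $\mathcal E_K$ with $K=\sqrt{\gamma_d}$, and satisfies $\mathbb EN_\xi(V)\le|V|$. It suffices to show that $\xi$ almost surely has the stated form.

**Distances.** Apply Lemma 3 to $\xi$, with the function $g$ from the Fact in Section 3.2. Take $\chi=1$ on $[1/4,3/4]^d$. By (7) and Jensen's inequality, the expected diagonal part of (6) is at least $r^d(\|\chi\|_1^2+o(1))$. The expected off-diagonal part is thus at most
$$r^d\big(\|\chi\|_2^2-\|\chi\|_1^2+o(1)\big).$$

Let $A$ be a compact subset of $\{g>0\}\setminus\{0\}$, and set
$$c=\tfrac12\min_Ag,\qquad J=\mathbb E\int_{[0,1)^d}\xi(x+A)\,\xi(dx).$$
For large $r$, keep only the pairs with $x\in[r/3,2r/3]^d$ and $y\in x+A$. By stationarity, they contribute at least $c(r/3)^dJ$ in expectation. Let $r\to\infty$, and then let $\chi$ increase to the indicator of the cube. We obtain $J=0$.

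Countably many such sets $A$ exhaust $\{g>0\}\setminus\{0\}$. So, almost surely, all squared distances between nodes of $\xi$ are even integers.

**The lattice.** Fix such a realization, and translate it so that $0$ is a node. The nodes span $\mathbb R^d$. Indeed, if they were all orthogonal to some $w\ne0$, exactness would fail for $(w\cdot x)^2\varphi_K(x)\in\mathcal S_K$, with $\varphi_K$ as in the proof of Lemma 2.

By polarization, inner products of nodes are integers. The nodes therefore generate an even lattice $\Lambda\subset\Lambda^*$. By Lemma 2(d), $\Lambda^*$ has minimal length at least $\sqrt{\gamma_d}$, so its covolume is at least $1$. This forces $\Lambda=\Lambda^*$.

Thus $\Lambda$ is even and unimodular, and for $d=24$ it has no vector of squared length $2$. These properties characterize $E_8$ and the Leech lattice up to isometry [CS99].

**The weights.** The covering radii of these lattices are $1$ and $\sqrt2$ [CS99], so in both cases the closed Voronoi cell lies in $B_K$. Let $\hat\varphi$ be the indicator of this cell, convolved with a smooth probability density supported close to $0$. Then $\varphi\in\mathcal S_K$ and $\int\varphi=\varphi(0)=1$.

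The cell is a fundamental domain of $\Lambda^*=\Lambda$, so $\varphi$ vanishes on $\Lambda\setminus\{0\}$. For every $x\in\Lambda$, exactness gives
$$\xi(\{x\})=\xi\big(\varphi(\cdot-x)\big)=1.$$
Hence $\xi=\sum_{x\in\Lambda}\delta_x$. ∎
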